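# OPTIMAL TAIL PROBABILITIES IN ADAPTIVE CONTROL OF MARKOV PROCESSES BY A FINITE FAMILY OF CONTROL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time Markov process with an unknown parameter is controlled by switching among $k$ control functions. For every parameter value, bounds are prescribed on the tail of the time for which each function is used. Under a ratio condition on the transition densities, some adaptive procedure meets these bounds if and only if certain tests with nonrandom sample sizes exist. The equivalence holds up to a polynomial factor and a constant factor per switch, the latter being absent for bandits.

For densities bounded above and below, this yields an explicit necessary and sufficient condition and an explicit procedure. The condition is exact in the exponent at the large deviations scale for a totally bounded parameter set. For a finite state space it is exact at every scale above $\log\log n$, for any parameter set. In both cases the switching factor must be negligible at the scale considered. The attainable tails of the regret are thereby determined for $k=2$, and up to a factor $k-1$ in the level for general $k$.

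Some Gaussian bandit models are solved in closed form. In one of them the optimal exponent is at least $27/16$ times what Chebyshev's inequality can give from a uniform risk sensitive bound.

**AMS Subject Classification:** 93C40, 93E20, 60F10, 62L05.

**Key words and phrases:** Adaptive control, controlled Markov processes, large deviations, distribution of the regret, risk sensitive control.

## 1. INTRODUCTION

Let $(X_n,\ n\in\mathbb N)$ be a controlled Markov process on a measurable space $(E,\mathcal E)$ with $X_0=x_0$. Its transition probability $P^{\alpha v}(x,dy)$ depends on the control $v$ and on an unknown parameter $\alpha\in A$. Let $u_1,\dots,u_k$, $k\ge2$, be measurable control functions, and let $\lambda^i_\alpha$ be the long run cost of $u_i$. An example is the risk sensitive cost

$$\lambda^i_\alpha=\limsup_{n\to\infty}\frac1n\log E^{\alpha u_i}\Big[\exp\Big(\gamma\sum_{m<n}c(X_m,u_i(X_m))\Big)\Big].$$

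Only the gaps $\Delta_i(\alpha)=\lambda^i_\alpha-\min_j\lambda^j_\alpha$ are used below.

An *adaptive procedure* selects at time $n$ an index $i_n$, as a measurable function of $X_0,\dots,X_n$ and an independent randomization. It then applies the control $u_{i_n}(X_n)$. Its law is denoted by $P^\alpha$. The time spent on $u_i$ and the regret are

$$N_i(n)=\#\{m<n:\ i_m=i\},\qquad R_n=\sum_{i=1}^k\Delta_i(\alpha)N_i(n).$$

Duncan, Pasik-Duncan and Stettner [4] base risk sensitive adaptive control on such a finite family (see also [3]). They try each function for a nonrandom time, fix one of them, and bound the probability of a bad choice by large deviations estimates. This leaves open how small such probabilities can be made, and at what price in time spent on bad controls. The following problem is considered here.

*Given numbers $L(\alpha,i,t,n)\ge0$, decide whether there is an adaptive procedure such that*

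$$P^\alpha\big(N_i(n)>t\big)\le \exp\big(-L(\alpha,i,t,n)\big)\quad\text{for all }\alpha,i,t,n, \tag{1}$$

*and if so, construct one.*

The function $L$ is called a *requirement*. It is assumed to be bounded in $\alpha$ for fixed $i,t,n$. It is also assumed to be nonincreasing in $n$, which is natural because $N_i(n)$ increases with $n$. Otherwise it is arbitrary, so (1) includes minimax, parameter dependent and horizon free formulations. A fixed horizon is obtained by setting $L=0$ beyond it.

Up to the error terms of Theorem 2, the answer for densities bounded above and below is the following condition. Here $|T|=T_1+\dots+T_k$.

**(C)** For each $T\in\mathbb N^k$ and $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)\in A^k$ there is a probability vector $\mu$ such that

$$\sum_{j=1}^k\mu_j\,L(\alpha_j,j,T_j,|T|+1)\le\sum_{i=1}^kT_i\,C_i(\boldsymbol\alpha,\mu).$$

In (C), $\exp(-C_i(\boldsymbol\alpha,\mu))$ is the spectral radius of the $\mu$-weighted geometric mean of the transition kernels of $\alpha_1,\dots,\alpha_k$ under $u_i$. No identifiability is assumed, and no dynamic programming problem has to be solved.

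The reason is as follows. Give any procedure $T_i$ recorded steps of each control function. It must eventually ask for one more step of some function, and this request is a test with nonrandom sample sizes. Conversely, such tests can be used to choose the next function. A union bound over the sample sizes then costs nothing in the exponent. This equivalence and the resulting criterion (C) are the main contribution.

For the expected regret, the optimal logarithmic term is given by Lai and Robbins [10] and, for controlled Markov chains, in [1] and [6]. Less is known about tails. Salomon and Audibert [16] study when horizon free bandit rules can have polynomial tails. Fan and Glynn [5] and Panda and Agrawal [15] find polynomial tail exponents of rules with optimal expected regret. Simchi-Levi, Zheng and Zhu [17], [18] find the optimal orders of growth of tail exponents, without sharp constants. For the related problem of a final choice after a fixed total number of observations, [9] and [14] give bounds or limits of multistage problems. A necessary and sufficient condition for arbitrary tail requirements appears to be new even for two Bernoulli arms.

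Section 2 contains the equivalence with tests. In Section 3 the procedure is constructed and (C) is justified by nonasymptotic bounds. Section 4 gives the attainable exponents, and Section 5 treats Gaussian models.

Two restrictions should be noted. First, except for bandits, the lower bounds concern procedures that switch rarely. A procedure that switches freely can build new feedback laws from $u_1,\dots,u_k$, and $R_n$ then no longer measures its cost. Second, for $k\ge3$ the general results are exact for the individual times $N_i$. For $R_n$ they lose a factor $k-1$ in the level. This loss is removed only in the model of Theorem 5.

## 2. ADAPTIVE PROCEDURES AND TESTS WITH NONRANDOM SAMPLE SIZES

It is assumed that $P^{\alpha u_i(x)}(x,dy)=p_i(x,y,\alpha)\,\eta(dy)$ for a probability measure $\eta$, with $p_i$ measurable in $(x,y)$, and that the following holds.

**(A1)** There is $K\ge1$ such that $p_i(x,y,\alpha)\le K\,p_i(x',y,\alpha)$ for all $i,x,x',y,\alpha$.

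**Remark.** Assumption (A2) of [4] implies (A1). The case $K=1$ is a $k$-armed bandit whose arms may depend on $\alpha$ in any way.

A time $m\ge1$ is a *switch* if $i_m\ne i_{m-1}$. For a given procedure, let $s(n)$ be the largest possible number of switches before time $n$.

Under a measure $Q^\alpha$, let $Y^1,\dots,Y^k$ be independent Markov processes starting from $x_0$, where $Y^i$ has transition density $p_i(\cdot,\cdot,\alpha)$. For $T\in\mathbb N^k$, a *$T$-test* is a possibly randomized function of the data $(Y^i_t:\ t\le T_i,\ i\le k)$ with values in $\{1,\dots,k\}$.

Any procedure can be run on these processes. Whenever it selects $i$, it receives the first unread term of $Y^i_1,Y^i_2,\dots$ as its next state. For bandits this representation is standard [11].

**LEMMA 1.** *If (A1) is satisfied and an event $B$ depends only on $X_0,\dots,X_{n-1}$ and the randomization, then*

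$$K^{-s(n)}Q^\alpha(B)\le P^\alpha(B)\le K^{s(n)}Q^\alpha(B).$$

**Proof.** Fix the randomization. The density of $(X_1,\dots,X_{n-1})$ under $P^\alpha$ is $\prod_m p_{i_m}(X_m,X_{m+1},\alpha)$. Under $Q^\alpha$ it is $\prod_m p_{i_m}(X'_m,X_{m+1},\alpha)$, where $X'_m$ is the last term read from $Y^{i_m}$, or $x_0$ if none has been read. One has $X'_m=X_m$ unless $m$ is a switch. At a switch (A1) applies. ∎

A *grid* is an infinite set $G\subset\mathbb N$ containing $0$. Let $m(n)$ be the number of its points below $n$.

Given a $T$-test $\varphi_T$ for each $T\in G^k$, define the *associated procedure* as follows. It keeps $k$ records, the $i$-th listing the states reached by steps in which $u_i$ was used. At a decision time the lengths of the records form a vector $T\in G^k$, initially $T=0$. The test $\varphi_T$ is applied to the records. If its value is $i$, then $u_i$ is used until the length of the $i$-th record reaches the next grid point. That is the next decision time.

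**THEOREM 1.** *Assume (A1), with $A$ an arbitrary set.*

(i) *For each adaptive procedure and each $T\in\mathbb N^k$ there is a $T$-test $\varphi$ such that, for all $\alpha$, $i$ and $n>|T|$,*

$$Q^\alpha(\varphi=i)\le K^{s(n)}P^\alpha\big(N_i(n)>T_i\big).$$

(ii) *The procedure associated with tests $(\varphi_T,\ T\in G^k)$ has $s(n)\le k\,m(n)$. For all $\alpha,i,n$ and $t\in G$,*

$$P^\alpha\big(N_i(n)>t\big)\le K^{k\,m(n)}\sum_{T\in G^k:\ T_i=t,\ |T|<n}Q^\alpha(\varphi_T=i),$$

*and the sum has at most $m(n)^{k-1}$ terms.*

**Proof.** (i) Run the procedure on the data until the first time $m$ at which it selects an index $i$ with $N_i(m)=T_i$. Let $\varphi$ be this index. Only the available data have been read, so $\varphi$ is a $T$-test and $m\le|T|$. Hence $\varphi=i$ implies $N_i(n)>T_i$ for every $n>|T|$. Now apply Lemma 1.

(ii) Each decision before time $n$ selects an index whose record length is a grid point below $n$, and no such pair occurs twice. Thus $s(n)\le k\,m(n)$.

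When the procedure is run on $Y^1,\dots,Y^k$, its records are initial segments of these processes. If $N_i(n)>t$, then $i$ was selected at a decision time $|T|<n$ with $T_i=t$. A union bound and Lemma 1 complete the proof. ∎

**Remark.** For $K=1$ and $G=\mathbb N$, problem (1) is therefore equivalent, up to the factor $n^{k-1}$, to finding tests with

$$Q^\alpha(\varphi_T=i)\le\exp\big(-L(\alpha,i,T_i,|T|+1)\big).$$

The tests for different $T$ need not be related in any way. Comparing two runs on the same stacks of data is reminiscent of the argument of Diaconis and Fulton [2].

## 3. ADAPTIVE CONTROL WITH PRESCRIBED TAILS

In Sections 3 and 4 the following is also assumed.

**(A2)** There is $M>1$ such that $M^{-1}\le p_i(x,y,\alpha)\le M$ for all $i,x,y,\alpha$.

Define

$$\rho(\alpha,\beta)=\sup_{i,x,y}\big|\log p_i(x,y,\alpha)-\log p_i(x,y,\beta)\big|.$$

Let $\mathcal N(r)$ be the least number of sets of $\rho$-diameter at most $r$ that partition $A$, and put

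$$H(n)=\inf_{r\ge0}\big(nr+k\log\mathcal N(r)\big).$$

**Remark.** The function $H$ is bounded for finite $A$. It is $O(\log n)$ for a Lipschitz parametrization by a bounded subset of $\mathbb R^d$, and $o(n)$ if $(A,\rho)$ is totally bounded. In particular, (A1), (A2) and $H(n)=o(n)$ hold when the state, control and parameter spaces are compact metric spaces and the density is continuous and positive.

The letter $\kappa$ denotes constants that depend only on $k,K,M$, and also on $|E|$ in statements about finite $E$. For finite $E$ it is assumed that $\eta$ charges every state.

For $\boldsymbol\alpha\in A^k$ and a probability vector $\mu$ let

$$g_i(x,y)=\prod_{j=1}^kp_i(x,y,\alpha_j)^{\mu_j},\qquad Z_i(t)=\int\prod_{m=1}^{t}g_i(x_{m-1},x_m)\,\eta(dx_1)\cdots\eta(dx_t).$$

The kernel $g_i$ satisfies the inequality of (A1). Hence $Z_i(t+t')$ is within a factor $K$ of $Z_i(t)Z_i(t')$. Subadditivity and superadditivity give a number $C_i(\boldsymbol\alpha,\mu)$ such that

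$$\big|\log Z_i(t)+t\,C_i(\boldsymbol\alpha,\mu)\big|\le\log K\quad\text{for all }t. \tag{2}$$

By (2), $C_i$ is continuous in $\mu$. By Hölder's inequality and (A2), $0\le C_i\le\log M$. Moreover $C_i=0$ when $\mu$ is a unit vector.

Let $q_\beta$ be the density of the data $(Y^i_t:\ t\le T_i,\ i\le k)$ under $Q^\beta$. For a requirement $L$ and a grid $G$, the procedure has four steps.

1. Begin with empty records and $T=0$.

2. Put $n=|T|+1$ and $L_j(\beta)=L(\beta,j,T_j,n)$. Choose $r$ with $nr+k\log\mathcal N(r)\le H(n)+1$, and a corresponding partition of $A$. For each $j$, form a set $A_j$ by taking from each cell one point at which $L_j$ is within $1$ of its supremum over that cell.

3. Evaluate on the records
$$W_j=\sup_{\beta\in A_j}e^{L_j(\beta)}q_\beta ,$$
and let $\varphi_T$ be the least index that minimizes $W_j$.

4. Use $u_{\varphi_T}$ until the length of its record reaches the next grid point. Update $T$ and return to step 2.

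For finite $E$ there is also a *finite state variant*, in which $A_j=A$ in step 2. In either form, the procedure uses the function against which the strongest objection is weakest.

The next two propositions adapt classical arguments for tests. The finite state bound follows the approach of Hoeffding [7]. For independent observations, geometric means give the exponent for excluding one of several hypotheses [12], [13].

**PROPOSITION 1.** *Assume (A1), (A2) and (C), and let $n>|T|$. If $H$ is finite, the test of step 3 satisfies*

$$Q^\alpha(\varphi_T=i)\le\exp\big(-L_i(\alpha)+H(n)+\kappa\big).$$

*In the finite state variant, for every $b\in[0,L_i(\alpha)]$,*

$$Q^\alpha(\varphi_T=i)\le\big((2+b)\log 3n\big)^{\kappa}e^{-b}.$$

**Proof.** For $\beta_1,\dots,\beta_k\in A$, take $\mu$ from (C). A minimum does not exceed a geometric mean, so

$$\min_je^{L_j(\beta_j)}q_{\beta_j}\le\prod_{i=1}^k\Big(e^{T_iC_i}\prod_{t=1}^{T_i}g_i(Y^i_{t-1},Y^i_t)\Big). \tag{3}$$

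By (2) the right side has integral at most $K^k$. Summing over $A_1\times\dots\times A_k$ gives

$$\int\min_jW_j\le K^k\mathcal N(r)^k.$$

Comparing $\alpha$ with the point of $A_i$ in its cell gives

$$q_\alpha\le \exp\big(|T|r+1-L_i(\alpha)\big)\,W_i.$$

On $\{\varphi_T=i\}$ one has $W_i=\min_jW_j$. Since $H$ is nondecreasing, the first bound follows.

Now let $E$ be finite, and write all likelihoods as probabilities. Let $\hat q$ be the maximal probability of the data over all $k$-tuples of stochastic matrices.

The positive matrix $g_i(x,y)\eta(y)$ has Perron root $e^{-C_i}$. Its right eigenvector $h$ satisfies $h(x)\le Kh(x')$. The matrix $e^{C_i}g_i(x,y)\eta(y)h(y)/h(x)$ is stochastic, so the right side of (3) is at most $K^k\hat q$. Thus $\min_jW_j\le K^k\hat q$, and $\varphi_T=i$ implies

$$\Lambda:=\log(\hat q/q_\alpha)\ge b-k\log K. \tag{4}$$

It remains to bound the tail of $\Lambda$. It is a sum, over the $k|E|$ rows, of terms $m\,D(\hat p\,\|\,p)$. Here $m$ is the number of transitions observed from the row, $\hat p$ is their empirical law, $p$ is the true row, and $D$ is relative entropy.

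For a row with $m\ge1$, let $m'$ be the power of two with $m'\le m<2m'$. Put

$$z_y=\big\lceil\sqrt{m'\hat p_y}\,\big\rceil,\qquad w_y=z_y^2/m',\qquad p'=w\Big/\sum_yw_y.$$

Using $\log a\le a-1$ and $w\ge\hat p$, one obtains

$$D(\hat p\,\|\,p')\le\sum_{y:\,w_y>0}\frac{(w_y-\hat p_y)^2}{w_y}\le4\sum_y\big(\sqrt{w_y}-\sqrt{\hat p_y}\big)^2\le\frac{4|E|}{m'}.$$

For an unvisited row let $p'$ be uniform. The probability $q'$ of the data under the rows $p'$ then satisfies $q'\ge\hat q\,e^{-8k|E|^2}$.

Suppose that $l\le\Lambda<l+1$ for an integer $l\ge0$. Since $\sum_y(\sqrt{\hat p_y}-\sqrt{p_y})^2\le D(\hat p\,\|\,p)$,

$$\big|z_y-\sqrt{m'p_y}\big|\le\sqrt{l+1}+1.$$

Given $m'$, each $z_y$ therefore has at most $l+5$ possible values. So $q'$ belongs to a nonrandom family of at most $((l+5)(2+\log_2n))^{k|E|^2}$ laws. Markov's inequality for each ratio $q'/q_\alpha$ gives

$$Q^\alpha(l\le\Lambda<l+1)\le\big(e^8(l+5)(2+\log_2n)\big)^{k|E|^2}e^{-l}.$$

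Summing over the values of $l$ allowed by (4) proves the second bound. ∎

**PROPOSITION 2.** *Assume (A1) and (A2). Let $T\in\mathbb N^k$, $\boldsymbol\alpha\in A^k$ and $L_1,\dots,L_k\ge0$ satisfy*

$$\sum_j\mu_jL_j\ge\sum_iT_iC_i(\boldsymbol\alpha,\mu)\quad\text{for every probability vector }\mu.$$

*Then for each $T$-test $\varphi$ there is $j$ such that*

$$Q^{\alpha_j}(\varphi=j)\ge\exp\big(-L_j-\kappa\sqrt{L_j}-\kappa\big).$$

**Proof.** Let $f_j=e^{L_j}q_{\alpha_j}$ and $\psi(\mu)=\log\int\prod_jf_j^{\mu_j}$. By (2), $\psi\ge-k\log K$. Let $\mu$ minimize $\psi$, and let $Q^*$ have density $q^*=e^{-\psi(\mu)}\prod_jf_j^{\mu_j}$.

The derivative of $\psi$ at $\mu$ toward the $j$-th unit vector is nonnegative. This says that $E^*\log(f_j/q^*)\ge\psi(\mu)$. Consequently

$$D_j:=E^*\log(q^*/q_{\alpha_j})\le L_j+k\log K\quad\text{for every }j. \tag{5}$$

Under $Q^*$ the $k$ processes are independent inhomogeneous Markov processes. The transition densities of the $i$-th are $g_i(x,y)h_{t+1}(y)/h_t(x)$, where

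$$h_{T_i}=1,\qquad h_t(x)=\int g_i(x,y)h_{t+1}(y)\,\eta(dy).$$

Since $h_t(x)\le M^2h_t(x')$, these densities lie in $[M^{-4},M^4]$.

Fix $j$ and write $\log(q^*/q_{\alpha_j})=\sum_{i,t}\xi^i_t$, where $\xi^i_t$ is the logarithm of the ratio of the two transition densities at $(Y^i_{t-1},Y^i_t)$. Then $|\xi^i_t|\le5\log M$ and $E^*\exp(-\xi^i_t)=1$. On this range $z^2\le\kappa(e^{-z}-1+z)$, so

$$E^*(\xi^i_t)^2\le\kappa\,E^*\xi^i_t.$$

The covariance inequality of Ibragimov [8] is used next. If $|P(B\mid\mathcal F)-P(B)|\le\phi$ for all $B\in\mathcal G$, and $\xi,\xi'$ are measurable with respect to $\mathcal F,\mathcal G$ respectively, then $|\mathrm{Cov}(\xi,\xi')|\le2\phi^{1/2}\|\xi\|_2\|\xi'\|_2$.

For $\xi^i_t$ and $\xi^i_{t'}$ with $t<t'$, the lower bound on the densities allows $\phi=(1-M^{-4})^{t'-t-1}$. Summing the covariances gives

$$\mathrm{Var}^*\log(q^*/q_{\alpha_j})\le\kappa D_j.$$

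By Chebyshev's inequality, the event

$$B=\big\{\log(q^*/q_{\alpha_j})\le D_j+\sqrt{2k\kappa D_j}\ \text{ for all }j\big\}$$

has $Q^*(B)\ge1/2$. Hence $Q^*(B\cap\{\varphi=j\})\ge1/(2k)$ for some $j$, and for this $j$

$$Q^{\alpha_j}(\varphi=j)\ge\frac1{2k}\exp\big(-D_j-\sqrt{2k\kappa D_j}\big).$$

Together with (5), this proves the assertion. ∎

The main result follows.

**THEOREM 2.** *Assume (A1) and (A2), and let $L$ be a requirement.*

(i) *Suppose that (C) holds, and write $L=L(\alpha,i,t,n)$. If $H$ is finite, the procedure of steps 1–4 satisfies*

$$P^\alpha\big(N_i(n)>t\big)\le m(n)^{k-1}K^{k\,m(n)}\exp\big(-L+H(n)+\kappa\big)$$

*for all $\alpha,i,n$ and $t\in G$. If $E$ is finite and $A$ is arbitrary, the finite state variant satisfies the same bound with $H(n)$ replaced by $\kappa\log((2+L)\log3n)$.*

(ii) *Suppose that (C) fails at $T$ and $\boldsymbol\alpha$. Put $n=|T|+1$ and $L_j=L(\alpha_j,j,T_j,n)$. Then every adaptive procedure satisfies, for some $j$,*

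$$P^{\alpha_j}\big(N_j(n)>T_j\big)\ge K^{-s(n)}\exp\big(-L_j-\kappa\sqrt{L_j}-\kappa\big).$$

**Proof.** For (i), combine Theorem 1(ii) with Proposition 1, noting that $L(\alpha,i,t,|T|+1)\ge L(\alpha,i,t,n)$ when $|T|<n$. For (ii), combine Theorem 1(i) with Proposition 2. ∎

**Remark.** The change of measure behind the bounds of [1], [6] and [10] corresponds to one choice of $\boldsymbol\alpha$. Suppose that $\alpha$ and $\beta$ have the same kernel under $u_1$, and take $\boldsymbol\alpha=(\beta,\alpha,\dots,\alpha)$. Then $C_1=0$. By Jensen's inequality $C_i\le\mu_1d_i$, where $d_i$ is the relative entropy rate of $\alpha$ with respect to $\beta$ under $u_i$. So Proposition 2 applies, for every $T_1$, with $L_1=\sum_{i\ge2}T_id_i$ and all other $L_j=0$.

## 4. ATTAINABLE EXPONENTS

Let $a_n\to\infty$, with either $a_n=n$ or $a_n=o(n)$. Put $\theta=1$ in the first case and $\theta=\infty$ in the second. A sequence of procedures, one for each horizon $n$, is *admissible* if $s(n)\log K=o(a_n)$. For bandits every sequence is admissible.

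**THEOREM 3.** *Assume (A1) and (A2). Assume also that $H(n)=o(a_n)$, or that $E$ is finite and $\log\log n=o(a_n)$. Let $I(\alpha,i,\tau)\ge0$ be bounded, and nondecreasing in $\tau\ge0$. Then the following are equivalent.*

(a) *There is an admissible sequence such that, for all $\alpha$, $i$ and $\tau'>\tau\ge0$,*

$$\limsup_{n\to\infty}\frac1{a_n}\log P^\alpha\big(N_i(n)>\tau'a_n\big)\le-I(\alpha,i,\tau).$$

(b) *For each $\boldsymbol\alpha\in A^k$ and $\tau\in[0,\infty)^k$ with $|\tau|<\theta$ there is a probability vector $\mu$ such that*

$$\sum_j\mu_jI(\alpha_j,j,\tau_j)\le\sum_i\tau_iC_i(\boldsymbol\alpha,\mu).$$

**Proof.** Assume (b) and fix $n$. Put $L(\alpha,i,t,n')=a_nI(\alpha,i,t/a_n)$ for $n'\le n$, and $L=0$ for $n'>n$. Then (C) holds.

Let $G$ consist of the multiples of $\lceil\sqrt{a_n}\,\rceil$ not exceeding $a_n^{5/4}$, together with all integers from $n$ on. Then $m(n)\le a_n^{3/4}+1$, so the procedures of Theorem 2(i) are admissible. They satisfy

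$$P^\alpha\big(N_i(n)>t\big)\le\exp\big(-a_nI(\alpha,i,t/a_n)+o(a_n)\big) \tag{6}$$

uniformly in $\alpha$, $i$ and $t\in G$. For large $n$ the interval $[\tau a_n,\tau'a_n]$ contains a grid point, and (a) follows.

Suppose that (b) fails at $\boldsymbol\alpha$ and $\tau$, and write $I_j=I(\alpha_j,j,\tau_j)$. The functions $C_i$ are bounded and continuous in $\mu$. So there is $\varepsilon>0$ with $|\tau|+k\varepsilon<\theta$ and

$$\sum_j\mu_j(I_j-\varepsilon)\ge\sum_i(\tau_i+2\varepsilon)C_i(\boldsymbol\alpha,\mu)\quad\text{for all }\mu.$$

Take $T_i=\lceil(\tau_i+\varepsilon)a_n\rceil$ and $L_j=a_n(I_j-\varepsilon)$. For large $n$ one has $|T|<n$, and Proposition 2 applies. By Theorem 1(i), for any admissible sequence and every large $n$ there is $j$ with

$$P^{\alpha_j}\big(N_j(n)>(\tau_j+\varepsilon)a_n\big)\ge\exp\big(-a_n(I_j-\varepsilon/2)\big). \tag{7}$$

This contradicts (a). ∎

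Let $R^*_n=\max_i\Delta_i(\alpha)N_i(n)$. Then $R^*_n\le R_n\le(k-1)R^*_n$, and $R_n^*=R_n$ for $k=2$. For $x>0$ define

$$I^*(x)=x\,\inf\Big\{\max_\mu\sum_{i=1}^k\frac{C_i(\boldsymbol\alpha,\mu)}{\Delta_i(\alpha_i)}:\ \boldsymbol\alpha\in A^k,\ \sum_{i=1}^k\frac{x}{\Delta_i(\alpha_i)}<1\Big\},$$

with $x/0=\infty$ and $\inf\emptyset=\infty$. This function is nondecreasing.

**COROLLARY 1.** *Assume (A1) and (A2), that $(A,\rho)$ is totally bounded, and that the gaps are bounded. At every $x$ where $I^*$ is left continuous,*

$$\sup\ \liminf_{n\to\infty}\Big(-\frac1n\log\sup_{\alpha\in A}P^\alpha(R^*_n>nx)\Big)=I^*(x),$$

*where the first supremum is over admissible sequences with $a_n=n$.*

**Proof.** Let $0<x'<x$, and let $b\in[0,I^*(x')]$ be finite. Put $I(\alpha,i,\tau)=b$ if $\tau\Delta_i(\alpha)\ge x'$, and $I=0$ otherwise.

Condition (b) holds. Indeed, if some $I(\alpha_j,j,\tau_j)$ vanishes, take the $j$-th unit vector. Otherwise $\tau_j\ge x'/\Delta_j(\alpha_j)$ for all $j$, and the definition of $I^*(x')$ applies.

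The event $\Delta_i(\alpha)N_i(n)>nx$ is empty unless $\Delta_i(\alpha)>x$. In that case the interval $[nx'/\Delta_i(\alpha),\,nx/\Delta_i(\alpha)]$ lies in $[0,n]$ and has length at least a fixed multiple of $n$. Hence (6) gives the exponent $b$ uniformly in $\alpha$.

Conversely, let $b>I^*(x)$. Then (b) fails for the same function with $x$ in place of $x'$, at some $\boldsymbol\alpha$ with $\tau_j=x/\Delta_j(\alpha_j)$. By (7) no admissible sequence has exponent greater than $b$. ∎

## 5. GAUSSIAN MODELS

Here the observations are independent given the controls used. Thus $K=1$, and there is no restriction on switching. Assumption (A2) fails, but Theorem 1 applies.

First let $k=2$ and $A=\mathbb R^d$. A step with $u_i$ gives an observation with law $N(\langle b_i,\alpha\rangle,1)$. Let $\lambda^1_\alpha-\lambda^2_\alpha=\langle w,\alpha\rangle$, where $w\ne0$ lies in the span of $b_1,b_2$. For $\tau_1,\tau_2>0$ put

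$$v(\tau)=\max\Big\{\langle w,\alpha\rangle^2:\ \sum_i\tau_i\langle b_i,\alpha\rangle^2\le1\Big\}.$$

With sample sizes $T$, the least squares estimate of $\langle w,\alpha\rangle$ is unbiased and Gaussian, with variance $v(T)$.

**THEOREM 4.** *In this model, let $S\subset(0,\infty)$ be nonempty and let $I:S\to(0,\infty)$. Consider the condition*

$$\sqrt{2I(x_1)}+\sqrt{2I(x_2)}\le\frac{x_1/\tau_1+x_2/\tau_2}{\sqrt{v(\tau)}} \tag{8}$$

*for all $x_1,x_2\in S$ and all $\tau_1,\tau_2>0$ with $\tau_1+\tau_2=1$.*

*If (8) holds, then for each $n\ge2$ there is a procedure such that*

$$P^\alpha\big(R_n\ge nx+|\langle w,\alpha\rangle|\big)\le n\,e^{-nI(x)}\quad\text{for all }\alpha\in\mathbb R^d,\ x\in S.$$

*If (8) fails, then for each sequence of procedures there are $\alpha$, $x\in S$ and $x'>x$ such that*

$$\limsup_{n\to\infty}\frac1n\log P^\alpha(R_n>nx')>-I(x).$$

**Proof.** Assume (8). For $T_1,T_2\ge1$ with $|T|<n$ put

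$$\vartheta_i(T)=\inf_{x\in S}\Big(\frac{nx}{T_i}-\sqrt{2nI(x)v(T)}\Big).$$

Since $v$ is homogeneous of degree $-1$ and $|T|\le n$, condition (8) shows that these numbers are finite and that $\vartheta_1(T)+\vartheta_2(T)\ge0$.

Use each function once. Afterwards use $u_1$ exactly when the least squares estimate $\hat\delta$ of $\delta=\langle w,\alpha\rangle$ is at most $\vartheta_1(T)$.

Let $\delta>0$ and $R_n\ge nx+\delta$. Then $u_1$ was selected at some $T$ with $T_1=\lceil nx/\delta\rceil$, and at that time

$$\hat\delta\le\delta-\sqrt{2nI(x)v(T)}.$$

For each fixed $T_2$ this event has $Q^\alpha$-probability at most $e^{-nI(x)}$, and there are at most $n$ values of $T_2$. The case $\delta<0$ is symmetric, because $u_2$ is selected only if $\hat\delta>-\vartheta_2(T)$.

Now suppose that (8) fails at $x_1,x_2,\tau$. Choose $x_j'>x_j$ and $0<D_j<\sqrt{2I(x_j)}$ such that

$$D_1+D_2=\frac{x_1'/\tau_1+x_2'/\tau_2}{\sqrt{v(\tau)}}.$$

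Choose $\bar\alpha$ with $\langle w,\bar\alpha\rangle=1$ and $\sum_i\tau_i\langle b_i,\bar\alpha\rangle^2=1/v(\tau)$. Put

$$\alpha_1=\frac{x_1'}{\tau_1}\,\bar\alpha,\qquad\alpha_2=-\frac{x_2'}{\tau_2}\,\bar\alpha,\qquad T_i=\lfloor(n-1)\tau_i\rfloor.$$

Under $\alpha_1$ and $\alpha_2$ the data are Gaussian with identity covariance, and their means are at distance at most $\sqrt n(D_1+D_2)$. By the Neyman–Pearson lemma, every test has $Q^{\alpha_j}(\varphi=j)\ge\Phi(-\sqrt nD_j)$ for some $j$, where $\Phi$ is the standard normal distribution function. Theorem 1(i) gives

$$P^{\alpha_j}\big(R_n\ge(n-1)x_j'\big)\ge\Phi(-\sqrt nD_j).$$

One value of $j$ occurs for infinitely many $n$, and $D_j^2/2<I(x_j)$. ∎

For the usual two-armed bandit with unit variances, $v(\tau)=1/(\tau_1\tau_2)$. Minimizing over $\tau$ turns (8) into

$$\sqrt{I(x_1)}+\sqrt{I(x_2)}\le\sqrt{2x_1x_2}\qquad(x_1,x_2\in S).$$

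This describes all the families of tail exponents that one procedure can guarantee simultaneously for every parameter value.

The next result compares the tail criterion with the risk sensitive one.

**COROLLARY 2.** *Let $u_1$ have known cost $0$ and give no information. Let $u_2$ have cost $\alpha\in\mathbb R$ and give observations with law $N(\alpha,1)$. The largest exponent attainable at a single level $x$, in the sense of Theorem 4, is $27x^2/32$.*

*On the other hand, suppose that $\gamma>0$ and that a sequence of procedures satisfies*

$$\limsup_{n\to\infty}\frac1n\log E^\alpha e^{\gamma R_n}\le r\quad\text{for all }\alpha.$$

*Then $r\ge\gamma^2/2$. Hence the exponent $\gamma x-r$ given by Chebyshev's inequality is at most $x^2/2$.*

**Proof.** Here $v(\tau)=1/\tau_2$. For $S=\{x\}$, condition (8) reads $2\sqrt{2I}\le x/(\tau_1\sqrt{\tau_2})$. The maximum of $\tau_1\sqrt{\tau_2}$ is $2/(3\sqrt3)$, which gives $I\le27x^2/32$.

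In the second part $r\ge0$. By Chebyshev's inequality and Theorem 4, condition (8) holds for $I(x)=\gamma x-r$ on $S=(r/\gamma,\infty)$. Choose $x_j$ so that $\sqrt{2I(x_j)}=\gamma\tau_j\sqrt{v(\tau)}$. Then (8) becomes

$$r\ge\tfrac12\gamma^2\tau_1\tau_2v(\tau)=\tfrac12\gamma^2\tau_1.$$

Now let $\tau_1\to1$. ∎

Finally, the total regret is treated for any $k$ in the usual Gaussian bandit. Here $A=\mathbb R^k$, and $u_i$ has cost $\alpha^{(i)}$ and gives observations with law $N(\alpha^{(i)},1)$. The rule below uses a bonus inversely proportional to the sample size, as in [17]. The point is that one choice of this bonus gives the exact constant.

**THEOREM 5.** *In this model let $n\ge k$, $y>0$ and $z=y^2/(2(k-1)n)$. There is a procedure such that*

$$\sup_\alpha P^\alpha\Big(R_n\ge y+\sum_i\Delta_i(\alpha)\Big)\le n^ke^{-z},$$

*while every procedure satisfies*

$$\sup_\alpha P^\alpha(R_n\ge y)\ge\frac1{2k}\exp\big(-z-2k\sqrt z\big).$$

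*In particular, for $y=nx$ both bounds have the exponent $x^2/(2(k-1))$.*

**Proof.** Put $b=y/(2(k-1))$, and let $S_i(t)$ be the sum of the first $t$ observations of $u_i$. Use each function once. Afterwards select an index that minimizes $(S_i(N_i)-b)/N_i$.

Suppose that $u_1$ is optimal, and write $V_i(t)=S_i(t)-t\alpha^{(i)}$. For $i\ge2$ put $t_i=N_i(n)-1$, and let $t'=\sum_{i\ge2}t_i$. Let $t_1$ maximize $(V_1(t)-b)/t$ over $1\le t\le N_1(n)$. The comparison made at the last selection of $i$ gives

$$\Delta_it_i\le b-V_i(t_i)+t_i\,\frac{V_1(t_1)-b}{t_1}.$$

This inequality also holds if $t_i=0$. Summing over $i\ge2$ gives

$$R_n-\sum_i\Delta_i\le\frac y2+\zeta,\qquad\zeta=\frac{t'}{t_1}\big(V_1(t_1)-b\big)-\sum_{i\ge2}V_i(t_i).$$

For fixed $t_1,\dots,t_k$ with sum at most $n$, the variable $\zeta$ is Gaussian under $Q^\alpha$. Its mean is $-bt'/t_1$, and its variance is $t'(t'+t_1)/t_1\le nt'/t_1$. Thus $E\exp(2b\zeta/n)\le1$, and

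$$Q^\alpha(\zeta\ge y/2)\le e^{-by/n}=e^{-z}.$$

A union bound over at most $n^k$ vectors proves the first assertion.

For the second, there is $i$ such that $B=\{N_i(n)\le n/k\}$ has probability at least $1/k$ under the parameter $0$. Put $h=y/((k-1)n)$. Let $\alpha^{(i)}=-(k-1)h$, and $\alpha^{(j)}=h$ for $j\ne i$. On $B$ the regret for $\alpha$ is at least $y$, and

$$\log\frac{dP^\alpha}{dP^0}=\Xi-\frac{h^2}2\big((k-1)^2N_i(n)+n-N_i(n)\big)\ge\Xi-z.$$

Here $\Xi$ is the terminal value of a centered martingale under $P^0$, with variance at most $n(k-1)^2h^2=2(k-1)z$. Therefore $P^0(\Xi<-2k\sqrt z)\le1/(2k)$. Integrating the likelihood ratio over $B\cap\{\Xi\ge-2k\sqrt z\}$ completes the proof. ∎
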